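# Which Unique Sink Orientations Does the Action Tree of an MDP Induce?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov Decision Problem (MDP) with $n$ states and $k$ actions can be solved by repeatedly halving the actions available at each state. Each halving step yields an Acyclic Unique Sink Orientation (AUSO) of the $n$-cube, and Gupta and Kalyanakrishnan [2017] treat these cubes as arbitrary AUSOs. We ask which AUSOs actually occur. The familiar restrictions on 2-action MDPs do not settle the question: with many actions, the Holt–Klee condition can fail, and doubly exponentially many cubes appear. We give an exact geometric criterion for a cube to occur, and prove two contrasting results. First, there is an explicit 11-dimensional AUSO that no MDP induces, whatever the number of actions, even if auxiliary states and an opponent are allowed. Second, MDPs induce *every* AUSO used in the recent $n^{\Omega(\log n)}$ query lower bound of Baligács, Disser and Mosis. That bound, so far known for abstract orientations, therefore holds for the cubes of MDPs. When $k$ is superpolynomial in $n$ but at most $n^{(\ln n)/30}$, we show that the deterministic query complexity of one halving step is $k^{1+o(1)}$.

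## 1 Introduction

The Markov Decision Problem (MDP) [Puterman, 1994] describes an agent that collects rewards while moving stochastically between states. Many planning algorithms for MDPs use very little of the numerical input. They evaluate a policy, note where it can be improved, and choose the next policy on that basis alone. With two actions per state, this information is an orientation of the edges of a cube. The orientation is acyclic and has one sink in every face: it is an Acyclic Unique Sink Orientation (AUSO) [Szabó and Welzl, 2001].

Gupta and Kalyanakrishnan [2017] extend this picture to $k$ actions by arranging the actions in a binary tree. A vertex of their top-level cube selects one half of the actions at each of the $n$ states. It is evaluated by solving the smaller MDP that remains. They call the resulting nest of cubes a Recursive AUSO, and obtain their running-time bounds by applying a general-purpose sink-finding algorithm at every level.

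How much does this abstraction lose? At the bottom level it loses a great deal, since only a tiny fraction of AUSOs come from 2-action MDPs. At higher levels, a vertex stands for a whole optimisation problem, and the number of free parameters grows with $k$. One might expect every AUSO to appear eventually. If not, one might hope that the remaining structure makes sinks easy to find. We show that both guesses are wrong.

Section 2 places our results among earlier ones. Section 3 characterises and counts the cubes that MDPs induce. In Section 4 we construct an AUSO that is never induced, and in Section 5 we show that induced cubes can be superpolynomially hard. Section 6 lists open questions.

## 2 Related Work and Contribution

Let $\mathcal C(n,k)$ be the set of top-level cubes of $n$-state, $k$-action MDPs without ties (defined in Section 3.1). The cubes possible at level $j$ of the action tree are those of $\mathcal C(n,2^j)$.

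Earlier work on realisable cubes bears on the case $k=2$. Such MDPs are linear programs over combinatorial cubes [Klaus, 2014]. Their orientations therefore satisfy the condition of Holt and Klee [1999]: each $d$-face has $d$ internally disjoint directed paths from its source to its sink. There are only $2^{O(n^3)}$ such orientations [Develin, 2004; Foniok *et al.*, 2014]. Gärtner *et al.* [2025] show, for Matoušek-type orientations, that realisability can greatly reduce the cost of finding the sink.

For abstract AUSOs, the nearly quadratic lower bound of Schurr and Szabó [2004] was recently raised to $n^{\Omega(\log n)}$, even for randomised algorithms, by Baligács *et al.* [2026]. They point out that their instances are not guaranteed to be realisable.

We make three contributions, summarised in Table 1.

1. We characterise the induced cubes by a condition on $2^n$ points in $\mathbb R^n$ (Theorem 3). No new cubes appear above level $n$ of the action tree, while some first appear at level $n-O(\log n)$ or higher (Theorem 6).
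2. We construct an 11-dimensional AUSO that lies in no $\mathcal C(11,k)$ (Theorem 9). The obstruction also applies to discounted stochastic games of any size. We know of no earlier obstruction for cubes that withstands unboundedly many actions or auxiliary states.
3. We realise the entire family of Baligács *et al.* by $n$-state MDPs (Theorem 13), and deduce query lower bounds for every $k$ (Theorem 14).

Table 1: Classes of $n$-dimensional cubes. Here $q(n)=\lfloor\exp(\ln^2(n)/30)\rfloor$, and $n$ is large.

| Class | $\log_2$ of size | Includes every AUSO? | Evaluations to find the sink |
|---|---|---|---|
| $\mathcal C(n,k)$ | $O(n^3k\log k)$ | No | Deterministic: more than $\min\{k/2,q(n)\}$, and $O(n^3k\log k)$ |
| $\mathcal C(n,k)$, $k\ge 2^n$ | At least $2^{n-1}$ | No | Randomised: at least $q(n)/2$ |
| All AUSOs | At least $2^{n-1}$ | Yes | Randomised: at least $q(n)/2$ [Baligács *et al.*, 2026] |

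Several ideas are borrowed. The hard distribution and its analysis are due entirely to Baligács *et al.*; our part is its realisation. Section 4 is inspired by Lawrence's [1983] "lopsided" sets of orthants that no convex set realises. Its last step is a magic-square argument of the kind used for weighted voting games [Taylor and Zwicker, 1995]. The upper bounds in Table 1 combine two standard tools, sign-pattern counting and halving [Littlestone, 1988], and are included to show that the lower bound is nearly tight.

Our lower bounds concern algorithms that see only edge directions, as the sink-finding routines in the recursion do. They do not restrict algorithms that work with the numerical data of the MDP.

## 3 MDPs and Induced Cubes

### 3.1 Definitions and Properties

**MDP.** An MDP has states $1,\dots,n$, an even number $k$ of actions, and a discount factor $\gamma\in[0,1)$. Action $a$ at state $i$ has reward $R(i,a)$ and next-state distribution $T(i,a)\in\mathbb R^n$. The root of the action tree splits the actions into halves $A_0$ and $A_1$. For $x\in\mathbb R^n$, write
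$$Q_{i,a}(x)=R(i,a)+\gamma\,T(i,a)\cdot x,\qquad B_{i,b}(x)=\max_{a\in A_b}Q_{i,a}(x).$$
Each of these functions $f$ satisfies
$$f(x)-f(y)\le\gamma\max_j\,(x_j-y_j).\tag{1}$$
A vertex $u\in\{0,1\}^n$ restricts state $i$ to the actions in $A_{u_i}$. The optimal value vector $V^u$ of the restricted MDP is the unique solution of $x_i=B_{i,u_i}(x)$, $1\le i\le n$.

**AUSO.** We write $u\oplus W$ for $u$ with the bits in $W$ flipped, and $u\oplus i$ when $W=\{i\}$. In an oriented cube, $\mathrm{out}(u)$ and $\mathrm{in}(u)$ are the sets of dimensions of the edges leaving and entering $u$. We call them its *outmap* and *in-set*. An AUSO is an acyclic orientation in which each face has exactly one sink. *Evaluating* a vertex reveals its outmap, and an algorithm has found the sink once it has evaluated it.

We shall recognise AUSOs by a counting argument of Kalai [1988].

**Lemma 1.** *An acyclic orientation of the $n$-cube whose in-sets are pairwise distinct is an AUSO.*

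*Proof.* Vertex $u$ is a sink of exactly $2^{|\mathrm{in}(u)|}$ faces. Each set of dimensions occurs once as an in-set, so these numbers sum to $3^n$, the number of faces. By acyclicity, each face has at least one sink. Hence it has exactly one. □

**Induced cube.** Define
$$\mathrm{gain}_i(u)=B_{i,1-u_i}(V^u)-V^u_i.$$
An MDP is *tie-free* if no gain is zero. It then *induces* the orientation with $\mathrm{out}(u)=\{i:\mathrm{gain}_i(u)>0\}$. This is the top-level cube of Gupta and Kalyanakrishnan [2017], and $\mathcal C(n,k)$ is the set of all such orientations. Ties must be excluded, since otherwise zero rewards and a suitable tie-breaking order would produce any AUSO. Duplicating actions within a half shows that $\mathcal C(n,k)\subseteq\mathcal C(n,k')$ for $k\le k'$.

The next lemma is a form of the usual contraction argument.

**Lemma 2.** *The following hold in every MDP.*

*(a) If $\mathrm{gain}_i(v)>0$, then $V^{v\oplus i}\ge V^v$, strictly in coordinate $i$. If the gain is negative, the inequalities are reversed.*

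*(b) Suppose the largest coordinate of $V^u-V^v$ is positive and is attained at $i$. Then $u_i\ne v_i$ and $\mathrm{gain}_i(v)>0>\mathrm{gain}_i(u)$. Moreover, every action $a$ with $Q_{i,a}(V^u)=V^u_i$ has $Q_{i,a}(V^v)>V^v_i$.*

*Proof.* (a) The Bellman operator of $v\oplus i$ changes $V^v$ only in coordinate $i$, by $\mathrm{gain}_i(v)$. By (1), this operator is a monotone contraction, so its iterates move monotonically to $V^{v\oplus i}$.

(b) Let $m=V^u_i-V^v_i>0$. If $u_i=v_i$, then (1) gives $m\le\gamma m$, which is false. For $a$ as in the statement, $Q_{i,a}(V^v)\ge V^u_i-\gamma m>V^v_i$. Some such $a$ lies in $A_{u_i}$, so $\mathrm{gain}_i(v)>0$. Finally, $B_{i,v_i}(V^u)\le V^v_i+\gamma m<V^u_i$. □

In a tie-free MDP, Lemma 2 shows that the endpoints of each edge agree on its direction, and that the orientation is acyclic. The vectors $V^u$ are distinct, because $V^u=V^v$ and $u_i\ne v_i$ would give $\mathrm{gain}_i(u)=0$. By part (b), the outmaps are then distinct. We recover the fact that induced cubes are AUSOs.

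### 3.2 A Criterion for Being Induced

A *topological order* $\prec$ is a total order on the vertices in which each edge leads from an earlier vertex to a later one.

**Theorem 3.** *For an orientation $\psi$ of the $n$-cube, the following are equivalent.*

*(i) $\psi\in\mathcal C(n,k)$ for some $k$.*

*(ii) There are a topological order $\prec$, points $w^u\in\mathbb R^n$, and probability vectors $p^{u,i}$ such that*
$$w^u_i-w^v_i<p^{u,i}\cdot(w^u-w^v)\quad\text{whenever } v\prec u\text{ and }v_i=u_i.\tag{2}$$

*(iii) $\psi\in\mathcal C(n,2^n)$.*

*Proof.* Clearly (iii) implies (i).

Assume (i). Choose a strictly positive probability vector $\mu$ for which the numbers $\mu\cdot V^u$ are distinct, and order the vertices by these numbers. The order is topological by Lemma 2(a). Put $w^u=V^u$ and $p^{u,i}=\gamma T(i,a)+(1-\gamma)\mu$, where $a\in A_{u_i}$ attains $B_{i,u_i}(V^u)$. If $v_i=u_i$, then $V^v_i\ge Q_{i,a}(V^v)$, so
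$$V^u_i-V^v_i\le\gamma T(i,a)\cdot(V^u-V^v).$$
If also $v\prec u$, then $\mu\cdot(V^u-V^v)>0$, and (2) follows.

Assume (ii). List the vertices as $u^1\prec\dots\prec u^N$, with $N=2^n$. Scale the points so that all coordinates lie in $[-\frac12,\frac12]$. Choose $\eta\in(0,1]$ so that each inequality (2) has slack at least $\eta$. Set
$$K=1+2/\eta,\qquad \delta_t=\eta K^{-t},\qquad X^t=w^{u^t}+K^t\mathbf 1,\qquad\gamma=1-\delta_N.$$

At state $i$, create one action $a$ for each $t$, and place it in the half $A_{u^t_i}$. With $p=p^{u^t,i}$ and $\kappa=\delta_N/\delta_t\le1$, define its transitions by
$$\gamma T(i,a)=(1-\kappa)e_i+\kappa(1-\delta_t)p,$$
where $e_i$ is the $i$th unit vector. The right side is nonnegative and sums to $\gamma$. Choose the reward so that $Q_{i,a}(X^t)=X^t_i$.

For $s\ne t$ and $d=w^{u^s}-w^{u^t}$, we obtain
$$\frac{X^s_i-Q_{i,a}(X^s)}{\kappa}=d_i-(1-\delta_t)\,p\cdot d+\delta_t(K^s-K^t).$$
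If $s>t$, this is at least $-2+\eta(K-1)=0$. If $s<t$ and $u^s_i=u^t_i$, then $d_i-p\cdot d\ge\eta$, so it is at least $\eta+\delta_t(-1+K^s-K^t)\ge0$.

Thus no action allowed by $u^s$ improves on $X^s$, and at each state the action created for $s$ attains equality. Hence $V^{u^s}=X^s$. For $s<t$, all coordinates of $X^t-X^s$ are positive. If $u^s$ and $u^t$ differ only in dimension $i$, Lemma 2(b) gives $\mathrm{gain}_i(u^s)>0>\mathrm{gain}_i(u^t)$. So the MDP is tie-free and induces $\psi$. □

The following sufficient condition is better suited to induction.

**Definition 4.** *A* cost system *for an orientation consists of a topological order $\prec$ and nonnegative vectors $h^u$, with one coordinate per dimension, that satisfy two conditions.*

*(C1) For each vertex $u$ and dimension $j$, there is $p\ge0$ with $\|p\|_1<1$ such that the form $\ell(x)=x_j-p\cdot x$ has $\ell(h^u)\ge0$, and $\ell(h^u)\ge\ell(h^v)$ for all $v\prec u$ with $v_j=u_j$.*

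*(C2) For each vertex $u$, there is $\rho\ge0$ such that $\rho\cdot h^u<\rho\cdot h^v$ for all $v\prec u$.*

**Lemma 5.** *An orientation of the $n$-cube that has a cost system belongs to $\mathcal C(n,2^n)$.*

*Proof.* We may take $\rho$ to be a probability vector. Put $w^u=-h^u$ and $p^{u,j}=p+(1-\|p\|_1)\rho$. For $v\prec u$ with $v_j=u_j$, the vector $\Delta=w^u-w^v$ satisfies
$$\Delta_j-p\cdot\Delta\le0<(1-\|p\|_1)\,\rho\cdot\Delta,$$
which is (2). □

### 3.3 The Number of Induced Cubes

**Theorem 6.** *We have $\log_2|\mathcal C(n,k)|=O(n^3k\log k)$ and $\log_2|\mathcal C(n,2^n)|\ge2^{n-1}$. Hence some induced cubes require $k=\Omega(2^n/n^4)$ actions.*

*Proof.* Regard the rewards and the entries of $\gamma T$ as $d=nk(n+1)$ variables. For a policy $\pi$ with transition matrix $T_\pi$ and value vector $V^\pi$, multiply each advantage $Q_{i,a}(V^\pi)-V^\pi_i$ by $\det(I-\gamma T_\pi)>0$. By Cramer's rule, we obtain $m=nk^{n+1}$ polynomials of degree at most $D=n+1$. Their signs identify an optimal policy for each vertex, and its improving actions. They therefore determine the cube. For $m\ge d$, such a family has at most $(8eDm/d)^d$ sign patterns [Warren, 1968; Alon, 1995]. This proves the upper bound.

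For the lower bound, take any $f:\{0,1\}^{n-1}\to\{0,1\}$. Direct the first $n-1$ dimensions towards 1, and direct the remaining edge over $x$ towards $(x,f(x))$. List the strings $x^1,x^2,\dots$ by nondecreasing number of ones. Order the vertices by $t$, with $(x^t,1-f(x^t))$ just before $(x^t,f(x^t))$. Give both vertices the costs $h_j=1-x^t_j$ for $j<n$. Give them $h_n=2t+1$ and $h_n=2t$, respectively.

Condition (C1) holds with $p=0$. For $s<t$, the string $x^s$ has a zero where $x^t$ has a one. Hence (C2) holds with $\rho=(x^t,\theta)$ for small $\theta>0$. By Lemma 5, all $2^{2^{n-1}}$ of these orientations are induced. □

For $n=3$ and $f(x)=x_1\oplus x_2$, the source is $001$ and the sink is $110$. The only edges leaving $101$ and $011$ both go to $111$. So induced cubes need not satisfy the Holt–Klee condition.

## 4 An AUSO that No MDP Induces

Suppose that an induced cube has a directed path from $v$ to $u\ne v$. Call $i$ a *witness* for $(v,u)$ if
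$$u_i\ne v_i\quad\text{and}\quad i\in\mathrm{out}(v)\cap\mathrm{in}(u).$$
By Lemma 2, every coordinate that maximises $V^u-V^v$ is a witness. If $i$ is the only witness, then
$$V^u_i-V^v_i>V^u_j-V^v_j\qquad\text{for all }j\ne i.\tag{3}$$
We build an AUSO in which eighteen such inequalities are contradictory. Nine dimensions supply the witnesses, and two more supply the directed paths.

### 4.1 Three AUSOs with a Common Cut

**Blocks.** Divide nine dimensions into blocks $\{a_1,a_2,a_3\}$, $\{b_1,b_2,b_3\}$ and $\{c_1,c_2,c_3\}$, in this cyclic order. Within a block, call the strings $000,100,110,111$ *regular*, and identify them with $0,1,2,3$. They have *rank* 0. The *irregular* strings $010,011,001,101$ have ranks $1,2,3,4$. Their neighbours of lower rank lie along the positions
$$\{1,2\},\quad\{1,3\},\quad\{2,3\},\quad\{1,2,3\},\tag{4}$$
respectively. The rank of a vertex is the sum of the ranks of its blocks. Vertices of rank 0 form the *grid* $\{0,1,2,3\}^3$.

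**The cut.** Call the elements of $\{1,2,3\}^3$ *cells*. Let $P$ be the set of cells that are coordinatewise at most one of
$$(1,2,3),\quad(2,3,1),\quad(3,1,2).\tag{5}$$
Note that $P$ contains none of
$$(1,3,2),\quad(3,2,1),\quad(2,1,3).\tag{6}$$
For a cell $\tau$, define the grid vertex
$$u_\tau=\begin{cases}\tau-(1,1,1)&\text{if }\tau\in P,\\ \tau&\text{otherwise.}\end{cases}$$
The set $G^-=\{u_\tau:\tau\in P\}$ is closed downwards in the grid, and $G^+=\{u_\tau:\tau\notin P\}$ is closed upwards. They are disjoint and no edge joins them, since otherwise a cell outside $P$ would lie below a cell of $P$. Let $G^0$ be the rest of the grid.

Define three faces, where $*$ denotes an arbitrary block:
$$F_1=(111,000,*),\qquad F_2=(*,111,000),\qquad F_3=(000,*,111).$$
Their grid vertices lie in $G^0$. Put $L=G^0\cup F_1\cup F_2\cup F_3$, and let $U$ be the complement of $L$ in the 9-cube. Call a set of dimensions *small* if it has at most two elements or is a block.

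**Edges meeting $U$.** Orient each edge with an endpoint in $U$ as follows.

1. An edge within the grid points downwards if it meets $G^-$, and upwards if it meets $G^+$.
2. An edge that changes the rank points towards the larger rank.
3. Any other edge joins two regular strings of one block, while another block is irregular. It points downwards if the cyclically preceding block is irregular, and upwards otherwise.

**Lemma 7.** *These edges form no directed cycle, and none enters $L$. The in-sets of the vertices of $U$ are distinct and not small. For $\tau=(r,s,t)$, we have $\mathrm{in}(u_\tau)=\{a_r,b_s,c_t\}$.*

*Proof.* Edges of type 1 end in $G^-\cup G^+$, and edges of types 2 and 3 end outside the grid. So none enters $G^0$. At a non-grid vertex of $F_1$, rule 3 directs the $a$-block away from $111$ and the $b$-block away from $000$. Its other edges in these blocks raise the rank. The same holds cyclically for $F_2$ and $F_3$, so no edge enters $L$.

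A cycle would have constant rank. In the grid, it would stay in $G^-$ or in $G^+$, where all moves are monotone. Outside the grid, its irregular blocks would be fixed, and each regular block would move monotonically. So there is no cycle.

The formula for $\mathrm{in}(u_\tau)$ follows from rules 1 and 2. Now consider a non-grid vertex of $U$. Its in-set meets each irregular block in the corresponding set (4), and each regular block in at most one dimension. The in-set thus reveals the irregular blocks and their strings. These fix the directions in rule 3, and the in-set then reveals the regular strings too. It differs from every $\mathrm{in}(u_\tau)$, since it has two elements in one block. If it were small, it would lie within one block. The other two blocks would then be regular and have no incoming edge, which places the vertex in $F_1\cup F_2\cup F_3$. □

Let $v^1=(3,0,3)$, $v^2=(3,3,0)$ and $v^3=(0,3,3)$, so that $v^m\in F_m$.

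**Lemma 8.** *For each $m\in\{1,2,3\}$, the edges inside $L$ can be oriented to complete an AUSO $\psi_m$ in which*

*(a) the in-sets of the vertices of $L$ are small;*

*(b) $\mathrm{in}(v^m)$ is the free block of $F_m$; and*

*(c) every vertex outside $F_m$ is reachable from $v^m$.*

*Proof.* By cyclic symmetry, take $m=1$. We first describe $G^0$ in slices. For $t=1,2,3$, let $Y_t=\{(r,s):(r,s,t)\in P\}$. Put $Y_0=\{1,2,3\}^2$ and $Y_4=\emptyset$. These are Young diagrams that decrease with $t$. The boundary of $Y_t$ is the staircase
$$S_t=\{(r,s)\in\{0,1,2,3\}^2:\ (rs=0\text{ or }(r,s)\in Y_t)\text{ and }(r+1,s+1)\notin Y_t\}.$$
It is a path from $(3,0)$ to $(0,3)$ that uses each $a$- and $b$-dimension once.

By definition, $(r,s,t)\in G^0$ exactly when
$$(rs=0\text{ or }(r,s)\in Y_t)\quad\text{and}\quad(r+1,s+1)\notin Y_{t+1}.$$
So slice $t$ of $G^0$ is the disjoint union of $S_{t+1}$ and $Y_t\setminus Y_{t+1}$. It also contains $S_t$.

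List $L$ in the following three stages, and direct its edges from earlier to later vertices.

*Stage 1.* List $F_1$ by increasing number of ones. The in-sets are the subsets of the $c$-block. The last vertex is $v^1$, which proves (b).

*Stage 2.* For $t=3,2,1,0$, list the remaining vertices of slice $t$ in two steps.

First follow $S_{t+1}$ from $(3,0)$, which is already listed. Consider the vertex entered along dimension $d$. Its earlier neighbours are its predecessor on the staircase and, if $t<3$, the vertex above it in slice $t+1$. So its in-set is $\{d\}$ if $t=3$, and $\{d,c_{t+1}\}$ otherwise.

Then list $Y_t\setminus Y_{t+1}$ by increasing $r+s$. For such a vertex $(r,s,t)$, the neighbours $(r-1,s,t)$ and $(r,s-1,t)$ lie in $G^0$ and are earlier. The neighbour $(r,s,t+1)$, if present, lies in $G^+$. All other neighbours are later or lie in $U$. So its in-set is $\{a_r,b_s\}$. Each pair $(r,s)$ arises for exactly one $t$.

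*Stage 3.* List the non-grid vertices of $F_2$ and $F_3$ by increasing rank. Their neighbours in $L$ lie in their own face, so their in-sets are the sets (4) in the $a$-block and the $b$-block.

All these in-sets are small and distinct. By Lemmas 7 and 1, $\psi_1$ is an AUSO satisfying (a).

For (c), the vertices outside $F_1$ with fewer than two incoming edges are exactly those on the staircase of slice 3. This staircase is a directed path from $v^1$. Any other vertex outside $F_1$ has at least two in-neighbours, of which at most one lies in the face $F_1$. Induction along a topological order completes the proof. □

### 4.2 The Eleven-dimensional Cube

**Construction.** Write the vertices of the 11-cube as $(x,y)$, with $x\in\{0,1\}^9$ and $y\in\{0,1\}^2$. Orient the faces $y=00,10,01,11$ by $\psi_1,\psi_2,\psi_3,\psi_1$, respectively. Direct the edges in the last two dimensions towards 1 when $x\in L$, and towards 0 when $x\in U$. Call the result $\Psi$.

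**Theorem 9.** *$\Psi$ is an AUSO, and no MDP induces it.*

*Proof.* No edge leads from $x\in U$ to $x\in L$. Within either part, $y$ moves monotonically. A cycle would therefore have constant $y$, which Lemma 8 excludes. Given an in-set, its first nine dimensions form a small set exactly when $x\in L$. The last two dimensions then determine $y$, after which the first nine determine $x$. By Lemma 1, $\Psi$ is an AUSO.

Suppose an MDP induces $\Psi$. Consider the vertices $(v^1,00)$, $(v^2,10)$ and $(v^3,01)$, and let $W^1,W^2,W^3$ be their value vectors. Fix a cell $\tau=(r,s,t)$, and abbreviate $a_r,b_s,c_t$ to $a,b,c$.

Each of the three vertices has a directed path to $(u_\tau,00)$: use Lemma 8(c) to reach $u_\tau$, and then lower $y$. The last two dimensions are not witnesses for these pairs, because wherever the two vertices differ in $y$, the edge at the starting vertex is incoming. By Lemma 7, the only candidates are $a,b,c$. These three bits of $u_\tau$ are all 0 if $\tau\in P$, and all 1 otherwise. Lemma 8(b) now leaves a single witness for each pair.

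| | $(v^1,00)$ | $(v^2,10)$ | $(v^3,01)$ |
|---|---|---|---|
| $\tau\in P$ | $a$ | $b$ | $c$ |
| $\tau\notin P$ | $b$ | $c$ | $a$ |

Let $X$ be the value vector of $(u_\tau,00)$. For $\tau\in P$, (3) gives
$$X_a-W^1_a>X_b-W^1_b,\qquad X_b-W^2_b>X_c-W^2_c,\qquad X_c-W^3_c>X_a-W^3_a.$$
For $\tau\notin P$, all three inequalities are reversed. Adding them cancels $X$. Hence
$$\Phi(r,s,t)=(W^3_{a_r}-W^1_{a_r})+(W^1_{b_s}-W^2_{b_s})+(W^2_{c_t}-W^3_{c_t})$$
is positive on $P$ and negative on all other cells.

In each of the lists (5) and (6), every coordinate takes each of the values $1,2,3$ once. So $\Phi$ has the same sum over both lists. The first sum is positive and the second is negative, a contradiction. □

This proof uses only property (1). Suppose we add any finite number of auxiliary states, whose Bellman equations satisfy (1) and do not depend on $u$. A positive maximum of $V^u-V^v$ cannot occur at such a state, by the first step of Lemma 2(b). So (3) still holds. In particular, no discounted stochastic game induces $\Psi$ on eleven binary choices of the maximiser, with all other choices of both players made optimally. The proof also excludes every AUSO that has $\Psi$ as a face.

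## 5 Hard AUSOs that MDPs Induce

### 5.1 Certified AUSOs

We recall the family of Baligács *et al.* [2026, Definition 4]. A *certified AUSO* is an AUSO in which some edges are marked as certified. A face $F$ is certified if all edges between $F$ and its complement are certified and enter $F$.

The family $\mathcal R$ is generated by two rules.

**Uniform cubes.** The orientation in which every edge points towards a fixed vertex, and every edge is certified, is in $\mathcal R$.

**Replacement.** Let $\alpha\in\mathcal R$ have a certified face $F$, and let $\beta\in\mathcal R$ be a cube on the free dimensions of $F$. Copy the directions and marks of $\beta$ into $F$. Remove the mark from each edge outside $F$ whose traversal increases the Hamming distance to $F$. Leave everything else unchanged. The result, $\alpha[F\leftarrow\beta]$, is in $\mathcal R$.

Recall that $q(n)=\lfloor\exp(\ln^2(n)/30)\rfloor$.

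**Theorem 10** [Baligács *et al.*, 2026, Theorem 3 and Section 4]**.** *For all sufficiently large $n$, there is a distribution on the $n$-dimensional members of $\mathcal R$ under which every deterministic algorithm finds the sink within $q(n)$ evaluations with probability at most $\exp(-\ln^2n)$.*

Certifying a face constrains only the edges that touch it. We need a consequence for distant vertices. Throughout, $E$ is the set of fixed dimensions of $F$, and $f_j$ is the bit fixed in dimension $j\in E$.

**Lemma 11.** *In a member of $\mathcal R$, suppose that $x$ has a certified incoming edge in every dimension of a nonempty set $W$. Then $x\oplus W$ has a certified outgoing edge in some dimension of $W$.*

*Proof.* The claim is clear for uniform cubes. Assume it for $\alpha$ and $\beta$, consider $\alpha[F\leftarrow\beta]$, and let $y=x\oplus W$.

If $x\in F$ and $W\cap E=\emptyset$, apply the claim for $\beta$.

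If $x\in F$ and $W'=W\cap E\ne\emptyset$, then $y\oplus W'\in F$. Its edges in $W'$ are certified and incoming in $\alpha$. So in $\alpha$, the vertex $y$ has a certified outgoing edge in $W'$. This edge approaches $F$ and keeps its mark.

If $x\notin F$, then $x_j=f_j$ for all $j\in W\cap E$, because no certified edge of $\alpha[F\leftarrow\beta]$ moves away from $F$. The face spanned by $x$ and $y$ therefore misses $F$, and the given edges at $x$ are certified and incoming in $\alpha$. The claim for $\alpha$ supplies an edge at $y$ in a dimension $j\in W$. Either $j\notin E$ or $y_j\ne f_j$, so this edge keeps its mark. □

### 5.2 MDPs Induce Every Member of $\mathcal R$

We construct cost systems by induction. To leave room for later replacements, we require each cost vector to be concentrated on the certified edges that point towards a prescribed vertex $z$. Let $C_z(v)$ be the set of dimensions $j$ such that $v_j\ne z_j$ and the $j$-edge at $v$ is certified and outgoing.

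**Lemma 12.** *Consider a member of $\mathcal R$, a vertex $z$, positive weights $\lambda_j$ on the dimensions, and $\varepsilon>0$. There are a cost system and scales $\sigma_v>0$ such that, for all $v$ and $j$,*
$$\Big|\,h^v_j/\sigma_v-\lambda_j\,\mathbb 1[j\in C_z(v)]\,\Big|\le\varepsilon.\tag{7}$$

*Proof.* *Uniform cubes.* Let the sink be $o$. Order the vertices by decreasing distance from $o$, breaking ties arbitrarily. Put $\sigma_v=1$ and
$$h^v_j=\begin{cases}0&\text{if }v_j=o_j,\\ \lambda_j&\text{if }v_j\ne o_j\text{ and }o_j=z_j,\\ \varepsilon&\text{otherwise.}\end{cases}$$
Then (7) holds, and (C1) holds with $p=0$. For (C2), let $\rho$ be the indicator vector of $\{j:u_j=o_j\}$. We have $\rho\cdot h^u=0$, whereas every $v\prec u$ differs from $o$ somewhere in this set.

*Replacement.* Consider $\psi=\alpha[F\leftarrow\beta]$. If $E=\emptyset$, then $\psi=\beta$, so assume $E\ne\emptyset$. Let $z'$ agree with $f$ on $E$ and with $z$ elsewhere. Let $J=\{j:z_j\ne z'_j\}$, and define
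$$\lambda'_j=\begin{cases}\varepsilon/2&\text{if }j\in J,\\ \lambda_j&\text{otherwise,}\end{cases}\qquad \varepsilon'=\min\Big\{\frac\varepsilon2,\ \frac{\min_j\lambda'_j}{2|E|+1}\Big\}.$$
Apply the induction hypothesis to $\alpha$ with $z',\lambda',\varepsilon'$. Keep the resulting order, vectors and scales on the vertices outside $F$.

Apply it also to $\beta$, with $z$ and $\lambda$ restricted to the free dimensions and with error $\varepsilon/2$. Call the resulting vectors $g^u$ and the scales $\omega_u$. Let $c=(\varepsilon/2)\min_u\omega_u$. Place the vertices of $F$ last, in the order obtained for $\beta$. For a large $\Lambda$ to be chosen below, and for $u\in F$, set
$$h^u_j=\begin{cases}0&\text{if }j\in E,\\ \Lambda(g^u_j+c)&\text{otherwise,}\end{cases}\qquad\sigma_u=\Lambda\omega_u.$$
The order is topological, since no edge leaves $F$.

*Checking (7).* At $u\in F$, all edges in $E$ are incoming and the corresponding costs are zero. In the other dimensions, the error is at most $\varepsilon/2+c/\omega_u\le\varepsilon$.

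At $v\notin F$, an edge that points towards $z$ moves away from $F$ exactly when its dimension lies in $J$. With superscripts indicating the cube, it follows that
$$C^\psi_z(v)=C^\alpha_{z'}(v)\setminus J.$$
The error is thus at most $\varepsilon'$ outside $J$, and at most $\varepsilon/2+\varepsilon'\le\varepsilon$ in $J$.

*An estimate outside $F$.* Let $v\notin F$ and $W=\{j\in E:v_j\ne f_j\}$. Apply Lemma 11 in $\alpha$ to the vertex $v\oplus W\in F$. It yields a dimension $i\in E\cap C^\alpha_{z'}(v)$. Therefore
$$\sum_{j\in E}h^v_j\ \ge\ (\lambda'_i-\varepsilon')\sigma_v\ \ge\ 2|E|\,\varepsilon'\sigma_v\ >\ 0.\tag{8}$$

*Checking (C1).* Vertices outside $F$ have gained no predecessors, so their conditions persist. Let $u\in F$.

For $j\in E$, take $p=\mathbf 1_E/(2|E|)$. The form $\ell$ vanishes on the cost vectors of $F$. If $v\notin F$ and $v_j=u_j=z'_j$, then $h^v_j\le\varepsilon'\sigma_v$. So (8) gives $\ell(h^v)\le0$.

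For $j\notin E$, take the vector $p$ supplied by $\beta$, extended by zeros. For all $u'\in F$,
$$\ell(h^{u'})=\Lambda\big(\ell(g^{u'})+c(1-\|p\|_1)\big).$$
Comparisons within $F$ are therefore preserved. Also, $\ell(h^u)\ge\Lambda c(1-\|p\|_1)>0$. The finitely many numbers $\ell(h^v)$ with $v\notin F$ do not depend on $\Lambda$. We choose $\Lambda$ large enough that $\ell(h^u)$ exceeds them, for every $u\in F$ and $j\notin E$.

*Checking (C2).* Again, only $u\in F$ needs attention. Let $\rho'$ be the vector supplied by $\beta$, extended by zeros, and take $\rho=\mathbf 1_E+\theta\rho'$. Every $\theta>0$ handles the predecessors in $F$. As $\theta\to0$, we have $\rho\cdot h^u\to0$. By (8), a sufficiently small $\theta$ also handles the vertices outside $F$. □

Lemmas 12 and 5 give the realisation.

**Theorem 13.** *Every $n$-dimensional member of $\mathcal R$ is induced by a tie-free MDP with $n$ states and $2^n$ actions.*

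### 5.3 Complexity

In the recursion of Gupta and Kalyanakrishnan [2017], each evaluation in the top-level cube is a call on an MDP with $k/2$ actions. We now bound the number of such calls for any sink-finding routine, including one designed specifically for MDPs.

**Theorem 14.** *Let $n$ be sufficiently large, and let $k\ge2$ be even.*

*(a) Every deterministic algorithm needs more than $\min\{k/2,q(n)\}$ evaluations on some member of $\mathcal C(n,k)$.*

*(b) If $k\ge2^n$, every randomised algorithm needs at least $q(n)/2$ evaluations in expectation on some member of $\mathcal C(n,k)$.*

*(c) There is a deterministic algorithm, with no bound claimed on its other computation, that needs $O(n^3k\log k)$ evaluations on every member of $\mathcal C(n,k)$.*

*In particular, the deterministic query complexity is $k^{1+o(1)}$ for $n^{\omega(1)}\le k\le q(n)$.*

*Proof.* (a) Let $m=\min\{k/2,q(n)\}$. Extend the algorithm arbitrarily to answer sequences on which it is undefined. By Theorem 10, its first $m$ evaluations miss the sink of some $\psi\in\mathcal R$. By Theorem 13, some MDP induces $\psi$.

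We prune this MDP. For each of the evaluated vertices $v$ and each state $i$, keep one action that is optimal at $i$ under $v$, and one that is optimal at $i$ under $v\oplus i$. These two actions lie in opposite halves. Each half thus retains between 1 and $m$ actions at each state. Add duplicates until it has $k/2$.

The values of the evaluated vertices are unchanged, and their negative gains stay negative. If $\mathrm{gain}_i(v)$ was positive, then Lemma 2, applied to $v$ and $v\oplus i$, shows that the action kept for $v\oplus i$ is improving at $V^v$. So the positive gains stay positive.

It remains to remove ties at other vertices. A tie means that some action outside a policy has zero advantage under that policy. This is a nontrivial linear equation in the rewards, and there are finitely many such equations. A small generic perturbation of the rewards avoids all of them and, by continuity, preserves the nonzero signs. We obtain a member of $\mathcal C(n,k)$ on which the algorithm makes the same $m$ unsuccessful evaluations.

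(b) By Theorem 13, the distribution of Theorem 10 is supported on $\mathcal C(n,k)$. Under it, every deterministic algorithm has expected cost at least $q(n)/2$. Averaging over the random choices of the algorithm gives the claim.

(c) Maintain the set of members of $\mathcal C(n,k)$ that agree with all answers so far. If some vertex has no outmap shared by a strict majority of this set, evaluate it. The set then shrinks by at least half.

Otherwise, every vertex has a majority outmap. The majority outmaps of any two vertices occur together in some induced cube, and so they differ. Hence some vertex has the empty set as its majority outmap. Evaluating it either finds the sink or shrinks the set by more than half. At most $1+\log_2|\mathcal C(n,k)|$ evaluations are made, and Theorem 6 applies. □

## 6 Conclusion

The cubes in the action tree of an MDP become richer with the level, until they stabilise between levels $n-O(\log n)$ and $n$. For $n\ge11$, they never exhaust the AUSOs. Nevertheless, they include the instances behind the superpolynomial lower bound of Baligács *et al.* [2026]. Consequently, no routine that sees only outmaps can carry out every halving step with a number of recursive calls that is polynomial in $n$ and independent of $k$.

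We leave three questions open. We do not know the smallest dimension of an AUSO that is not induced. We do not know whether stochastic games induce any cube that MDPs cannot. Finally, our lower bound does not cover routines that are also shown the vector $V^u$ at each evaluation. It would be interesting to learn whether polynomially many such evaluations suffice, regardless of $k$.

## References

[Alon, 1995] Noga Alon. Tools from higher algebra. In *Handbook of Combinatorics*, pages 1749–1783. Elsevier, 1995.

[Baligács *et al.*, 2026] Júlia Baligács, Yann Disser, and Nils Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time, 2026. arXiv:2612.37748.

[Develin, 2004] Mike Develin. LP-orientations of cubes and crosspolytopes. *Advances in Geometry*, 4(4):459–468, 2004.

[Foniok *et al.*, 2014] Jan Foniok, Bernd Gärtner, Lorenz Klaus, and Markus Sprecher. Counting unique-sink orientations. *Discrete Applied Mathematics*, 163:155–164, 2014.

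[Gärtner *et al.*, 2025] Bernd Gärtner, Simon Weber, and Joel Widmer. Realizability in Matoušek unique sink orientations: Characterization and complexity gap. *Electronic Journal of Combinatorics*, 32(2):P2.7, 2025.

[Gupta and Kalyanakrishnan, 2017] Anchit Gupta and Shivaram Kalyanakrishnan. Improved strong worst-case upper bounds for MDP planning. In *Proceedings of IJCAI 2017*, 2017.

[Holt and Klee, 1999] Fred Holt and Victor Klee. A proof of the strict monotone 4-step conjecture. *Contemporary Mathematics*, 223:201–216, 1999.

[Kalai, 1988] Gil Kalai. A simple way to tell a simple polytope from its graph. *Journal of Combinatorial Theory, Series A*, 49(2):381–383, 1988.

[Klaus, 2014] Lorenz Klaus. A strongly polynomial reduction for linear programs over grids, 2014. arXiv:1405.1827.

[Lawrence, 1983] Jim Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific Journal of Mathematics*, 104(1):155–173, 1983.

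[Littlestone, 1988] Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[Puterman, 1994] Martin L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Schurr and Szabó, 2004] Ingo Schurr and Tibor Szabó. Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes. *Discrete & Computational Geometry*, 31(4):627–642, 2004.

[Szabó and Welzl, 2001] Tibor Szabó and Emo Welzl. Unique sink orientations of cubes. In *Proceedings of FOCS 2001*, pages 547–555. IEEE, 2001.

[Taylor and Zwicker, 1995] Alan Taylor and William Zwicker. Simple games and magic squares. *Journal of Combinatorial Theory, Series A*, 71(1):67–88, 1995.

[Warren, 1968] Hugh E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133(1):167–178, 1968.
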